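# Exact Prioritized Constrained Dynamics in Linear Time for Mechanisms with Bounded Treewidth and a Bounded Number of Unilateral Contact Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sathya, Bruyninckx, Decré and Pipeleers compute the dynamics of a kinematic tree with $n$ joints and $m$ independent single-link equality constraints in $O(n+m)$ operations. We obtain the same bound, in exact arithmetic, when the constraints are redundant, conflicting and divided into any number of strict priority levels. The main step compresses a prioritized cost-to-go to a size independent of the number of levels. For closed loops, given a tree decomposition with at most $w$ links per bag, the cost is $O((n+m)w^{\omega-1})$, where $\omega\in(2,3]$ is a matrix multiplication exponent. Both bounds allow arbitrarily many prioritized inequalities, provided that they act on a fixed number of links. For equality constraints and bounded $w$, we also obtain least-norm constraint forces in $O(n+m)$ operations, the pseudoinverse of the Delassus matrix in $O(n+m^2)$ operations and, after preprocessing, logarithmic parallel and update times.

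## I. Introduction

Simulators and whole-body controllers evaluate constrained dynamics at every time step, and their constraints are seldom independent. Four contact points on a rigid foot are redundant, and a reaching task may conflict with a closed linkage. A standard remedy ranks the constraints and satisfies each as well as the more important ones permit.

Sathya et al. [1] showed that dynamic programming (DP) on Gauss' principle gives $O(n+m)$ solvers for trees with hard or soft equality constraints. Their treatment of hard constraints assumes a Jacobian of full row rank, with a remark on discarding redundant rows or reporting infeasibility. They set prioritized conflict resolution aside and leave internal loops and unilateral constraints for future work.

With $p$ priority levels, the cost-to-go consists of $p$ quadratics. Propagating them all through every joint takes order $pn$ operations, and $p$ can be as large as $m$. We show that six weighted rows per link suffice.

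### A. Related work

The solvers in [1] develop the Popov–Vereshchagin algorithm [2], which reduces to the articulated body algorithm (ABA) [3] without constraints. Laine and Tomlin [4] give a related recursion for equality-constrained linear-quadratic control. Later work handles singular constraints through proximal iterations, on trees [5] and with loops [6], [7]. Those linear bounds are per iteration. The Delassus matrix of a tree can be formed in $O(n+m^2)$ operations [8], and [5] computes its damped inverse.

Exact elimination for singular systems of small treewidth is studied by Fomin et al. [9] and Solomonik [10]. The latter yields $O((n+m)w^{\omega-1})$ operations for one level of equality constraints. Repeating it for each level multiplies this by $p$, and we know of no better published exact bound.

Hierarchical least squares is solved level by level in [11]–[13], and appears in linear programming as layered least squares [14]. Hierarchical differential dynamic programming [15] extends DP to task hierarchies, and [16] exploits banded structure within each level. The work of these methods grows with the number of levels.

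Several of our techniques are established ones. Passing reduced blocks of rows along a tree comes from sparse least squares [17]. Our treatment of inequalities uses Megiddo's multidimensional search [18], accumulating resolved terms as in Zemel [19]. Balanced elimination is familiar from [20], [21]. The new ingredients are a compression that stays valid when further conflicting constraints are added at any level, and a linear-time descent test for hierarchies with inequalities.

### B. Contributions

*1) A solver whose cost is independent of the number of levels.* Our main result, Theorem 3, solves the prioritized problem in $O((n+m)w^{\omega-1})$ operations, with no rank or feasibility assumption. Each constraint involves one or two links, a tree decomposition is given, and the inequalities act on a fixed number of links. The hard and soft problems of [1] are special cases with $w\le2$. For trees with $p=\Theta(m)=\Theta(n)$, the level-by-level bound falls from quadratic to linear, which is the size of the input.

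*2) Exact forces and operational space inertia.* For equality constraints, Theorem 4 computes least-norm forces and products with the Delassus pseudoinverse within the same bound. For bounded $w$ it forms the whole pseudoinverse in $O(n+m^2)$ operations, without damping.

*3) Parallel evaluation and updates.* For equality constraints and bounded $w$, Theorem 5 gives logarithmic parallel time with linear work, and logarithmic time per constraint change, after preprocessing the topology.

### C. Organization

Section II states the problem. Section III derives the solver for trees and Section IV interprets it. Sections V and VI add loops and inequalities. Sections VII and VIII treat forces and parallel evaluation, and Sections IX and X give limitations and conclusions.

## II. Background

### A. Notation and convention

The links are $1,\dots,n$ and the world is link $0$. Link $i$ has parent $\pi(i)<i$ in a spanning tree, and its spatial acceleration satisfies

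$$a_i=a_{\pi(i)}+S_i\ddot q_i+a_{b,i}.\tag{1}$$

The matrix $S_i$ has six rows and full column rank. The world acceleration $a_0$, bias accelerations $a_{b,i}$, positive definite inertias $H_i$ and non-constraint forces $f_i$ are known after the usual $O(n)$ kinematic sweep [1]. We write $a$ and $f$ for the stacked vectors, $H=\operatorname{diag}(H_i)$, $N=n+m$, $\|x\|_W^2=x^TWx$ and $e_+=\max(e,0)$.

Exact arithmetic operations, comparisons and index operations have unit cost. We fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Classical multiplication gives $\omega=3$.

### B. Gauss' principle with priorities

Constraint $j\in\{1,\dots,m\}$ has a scalar residual $e_j(a)=\kappa_j^Ta-k_j$ involving one or two links. This covers contacts, loop closures and, by (1), constraints on a joint's acceleration. It has a weight $\rho_j>0$ and a level $\ell_j\in\{1,\dots,p+1\}$. Smaller levels are more important, and level $p+1$ holds the soft constraints.

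An equality $e_j=0$ has penalty $\rho_je_j^2$, and an inequality $e_j\le0$ has penalty $\rho_j(e_j)_+^2$. Let $E_\ell$ be the total penalty at level $\ell$. The problem is

$$\operatorname*{lexmin}_{a,\ddot q\ \text{satisfying (1)}}\ \Big(E_1,\ \dots,\ E_p,\ E_{p+1}+\sum_{i}\|a_i-H_i^{-1}f_i\|_{H_i}^2\Big).\tag{2}$$

When levels $1,\dots,p$ can all be satisfied, (2) is Gauss' principle with those constraints hard and the rest soft.

### C. Preliminaries

We use three published results.

**(F1)** For matrices with at most $k$ rows and columns, the inverse (when it exists) and the row rank profile can be computed in $O(k^\omega)$ operations [22], [23]. The row rank profile is the set of rows that are not linear combinations of earlier rows.

**(F2)** For fixed $d$, a system of $\mu$ linear inequalities in $\mathbb R^d$ can be solved, or found infeasible, in $O(\mu+1)$ operations [18].

**(F3)** For fixed $d$ there is $\gamma_d>0$ with the following property [18]. Suppose an oracle reports the position of an unknown point of $\mathbb R^d$ relative to any hyperplane. Given $\mu$ hyperplanes, $O(1)$ queries and $O(\mu)$ further operations determine its position relative to at least $\gamma_d\mu$ of them.

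## III. Derivation of the Prioritized Solver

### A. Problem formulation

A *stack* $F=(A,b,W)$ consists of rows $Ax-b$, each with a nonnegative integer level, and a positive definite weight matrix $W$ with zero entries between rows of different levels. A subscript $\ell$ selects a level. The cost of $F$ at level $\ell$ is $\|A_\ell x-b_\ell\|_{W_\ell}^2$. Empty levels are not stored.

A *hierarchy* is a stack together with finitely many *one-sided rows*, each adding a term $\rho_j(\alpha_j^Tx-\beta_j)_+^2$ to its level. We write $\Phi=(\Phi_0,\Phi_1,\dots)$ for its cost vector and $\oplus$ for the union of hierarchies, which adds their costs. "Minimizer" and "better" refer to the lexicographic order.

Problem (2) is a hierarchy in $a$. Besides the constraint rows, it has two stacks for each link:

- an *inertia stack* $a_i-H_i^{-1}f_i$, with weight $H_i$, at level $p+1$;
- a *joint stack* $(I-S_i(S_i^TS_i)^{-1}S_i^T)(a_i-a_{\pi(i)}-a_{b,i})$, with unit weight, at level $0$.

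The level-$0$ cost vanishes exactly when (1) can be solved for $\ddot q$, and $a$ then determines $\ddot q$ in $O(n)$ operations.

For any hierarchy, let $\Omega_{-1}$ be the whole space and $\Omega_\ell$ the set of minimizers of $\Phi_\ell$ over $\Omega_{\ell-1}$.

**Lemma 1.**

(a) Each $\Omega_\ell$ is a nonempty polyhedron. The stack rows and the positive parts of the one-sided rows of level at most $\ell$ are constant on it. Hence a minimizer exists, and it is unique if $A$ has full column rank.

(b) The points strictly better than a point $x_0$ form a convex set. If this set is nonempty, it contains points arbitrarily close to $x_0$.

*Proof.* (a) Proceed by induction on $\ell$. Consider all pairs $(A_\ell x-b_\ell,\sigma)$ with $x\in\Omega_{\ell-1}$ and $\sigma_j\ge\alpha_j^Tx-\beta_j$ for the one-sided rows of level $\ell$. They form a nonempty polyhedron, on which $\|e\|^2_{W_\ell}+\sum_j\rho_j\sigma_j^2$ has a unique minimizer $(e^*,\sigma^*)$. For fixed $x$, the best $\sigma_j$ is $(\alpha_j^Tx-\beta_j)_+$. Therefore

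$$\Omega_\ell=\{x\in\Omega_{\ell-1}:A_\ell x-b_\ell=e^*,\ \alpha_j^Tx-\beta_j\le\sigma_j^*\ \text{for these }j\},$$

and the positive parts equal $\sigma_j^*$ on this set.

(b) Convexity gives $\Phi(\theta x+(1-\theta)x')\le\theta\Phi(x)+(1-\theta)\Phi(x')$ componentwise, hence lexicographically. For $0<\theta\le1$, the right side is lexicographically below $\Phi(x_0)$ whenever $x$ is strictly better than $x_0$ and $x'$ is no worse. Both claims follow. ∎

The inertia stacks have full column rank together, so (2) has a unique solution.

### B. Compressing a stack

Sort the rows of $F=(A,b,W)$ by level, and let $U$ consist of the rows in the row rank profile of $A$. Then $A=LU$ with $L=AU^T(UU^T)^{-1}$. The rows of $U$ keep their levels, which also label the columns of $L$.

Each row of $A$ is a combination of rows of $U$ that occur no later, so $L_{\ell j}=0$ for $j>\ell$. The block $D_\ell:=L_{\ell\ell}$ has full column rank, because the rows selected at level $\ell$ give an identity submatrix. Set

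$$D=\operatorname{diag}(D_\ell),\qquad \bar W=D^TWD,\qquad C=\bar W^{-1}D^TW.$$

Both $\bar W$ and $C$ are block diagonal, and $\bar W$ is positive definite. The matrix $CL$ is block lower triangular with identity diagonal blocks, so it is invertible. Define

$$\operatorname{cmp}(F)=(CA,\ Cb,\ \bar W),\qquad Z=U^T(UU^T)^{-1}(CL)^{-1}C.\tag{3}$$

The rows of $\operatorname{cmp}(F)$ have the levels of the rows of $U$. Empty blocks are allowed, and $Z=0$ if $A=0$. Since $CA=(CL)U$, the compressed stack has exactly $\operatorname{rank}A$ rows, and they are independent.

**Lemma 2.** For every hierarchy $G$, possibly involving further variables, $F\oplus G$ and $\operatorname{cmp}(F)\oplus G$ have the same minimizers. Moreover, $Zb$ minimizes $F$.

*Proof.* The matrix $P_\ell=D_\ell C_\ell$ is the $W_\ell$-orthogonal projector onto the range of $D_\ell$. With $e=A_\ell x-b_\ell$,

$$\|e\|_{W_\ell}^2=\|C_\ell e\|_{\bar W_\ell}^2+\|(I-P_\ell)e\|_{W_\ell}^2.\tag{4}$$

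The first term on the right is the level-$\ell$ cost of $\operatorname{cmp}(F)$. Since $(I-P_\ell)D_\ell=0$,

$$(I-P_\ell)e=(I-P_\ell)\Big(\sum_{j<\ell}L_{\ell j}U_jx-b_\ell\Big).\tag{5}$$

Suppose that the two hierarchies have the same $\Omega_{\ell-1}$. Each $U_j$ consists of rows of $A_j$, so Lemma 1(a), applied to $F\oplus G$, makes (5) constant on $\Omega_{\ell-1}$. The two level-$\ell$ costs thus differ by a constant there, and the sets $\Omega_\ell$ agree. Induction proves the first claim.

Finally, $CAZ=C$. All rows of $\operatorname{cmp}(F)$ therefore vanish at $Zb$, and the first claim with empty $G$ gives the second. ∎

### C. Dynamic programming solution

Let $F$ have rows $A_yy+A_zz-b$, where $y$ is to be eliminated. Compute $Z$ by (3) from $A_y$, with the levels and weights of $F$. As $Z$ does not depend on the right-hand side, Lemma 2 shows that the *policy*

$$y^\circ(z)=Z(b-A_zz)\tag{6}$$

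minimizes $F$ over $y$ for every $z$. Substituting it gives a stack $F^\circ$ with rows $(I-A_yZ)(A_zz-b)$ and unchanged levels and weights. We call $\operatorname{cmp}(F^\circ)$ the *message*. It has at most $\dim z$ rows.

**Lemma 3.** Let $G$ be a hierarchy in variables $(z,\xi)$ that does not involve $y$. If $(z^*,\xi^*)$ minimizes $\operatorname{cmp}(F^\circ)\oplus G$, then $(y^\circ(z^*),z^*,\xi^*)$ minimizes $F\oplus G$. If $F$ has $O(s)$ rows and variables, the policy and message cost $O(s^\omega)$ operations.

*Proof.* By Lemma 2, $(z^*,\xi^*)$ minimizes $F^\circ\oplus G$. The lexicographic order is translation invariant, so for all $(y,z,\xi)$,

$$\Phi^F(y,z)+\Phi^G(z,\xi)\ \ge_{\rm lex}\ \Phi^{F^\circ}(z)+\Phi^G(z,\xi)\ \ge_{\rm lex}\ \Phi^{F^\circ}(z^*)+\Phi^G(z^*,\xi^*).$$

The stated point attains the last value. The computation consists of sorting $O(s)$ levels, two rank profiles, and a constant number of products and inverses. Now apply (F1). ∎

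### D. Algorithm

**Algorithm 1** (tree with single-link equalities).

1. *Initialization.* Set $F_i$ to the inertia stack of link $i$. For each constraint $j$ on that link, set $F_i\leftarrow\operatorname{cmp}(F_i\oplus\text{row }j)$.
2. *Backward sweep.* For $i=n,\dots,1$, substitute (1) into $F_i$, eliminate $\ddot q_i$ and store its policy. If $\pi(i)\ne0$, set $F_{\pi(i)}\leftarrow\operatorname{cmp}(F_{\pi(i)}\oplus\text{message})$.
3. *Forward sweep.* For $i=1,\dots,n$, obtain $\ddot q_i$ from its policy and $a_i$ from (1).

**Theorem 1.** For a kinematic tree with single-link equality constraints, Algorithm 1 solves (2) in $O(n+m)$ operations, for any rank and any number of levels.

*Proof.* At each stage, the current problem is the union of the unprocessed stacks $F_i$ and joint stacks. Compression preserves its minimizers by Lemma 2. When link $i$ is reached, $a_i$ occurs only in $F_i$ and its own joint stack. Every minimizer satisfies the joint equations, so substituting (1) loses nothing. Lemma 3 then justifies the elimination and the forward sweep.

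There are $O(n+m)$ compressions and eliminations, each on at most twelve rows and twelve variables. ∎

## IV. Physical Interpretation

Without constraints there is a single level. If $F_i$ has quadratic part $H_i^A$, its message has quadratic part $H_i^A-H_i^AS_i(S_i^TH_i^AS_i)^{-1}S_i^TH_i^A$, which is the ABA recursion. With priorities, the six rows of $F_i$ describe an articulated body that resists motion in different directions at different levels. All other levels of the subtree still influence its internal motion through the stored policies.

**Remark 1.** Dense hierarchical solvers simplify less important rows by using more important equations. That step is invalid inside a subtree. Take $x=0$ at level 1 and $x+y=0$ at level 2, and simplify the second row to $y=0$. If another subtree contributes $x=2$ at level 1 with equal weight, the true solution is $(1,-1)$, whereas the simplified problem gives $(1,0)$. Compression (3) never combines rows of different levels. It uses only the fact that the more important rows will be fixed, without assuming their values.

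## V. Extension to Closed Loops

### A. Problem formulation

A *tree decomposition* of the mechanism is a tree whose nodes carry sets of links, called bags. Every link lies in a bag, as does every pair of links sharing a joint or constraint. The bags containing any given link form a connected subtree. The world is omitted.

We assume that a decomposition with $O(n)$ nodes is supplied, and write $w\le n$ for its largest bag size. For a tree with single-link constraints, the bags $\{i,\pi(i)\}\setminus\{0\}$ give $w\le2$.

A *stack tree of size $s$* is a rooted tree with at most three children per node. Node $t$ has a set $X_t$ of at most $s$ scalar variables and a stack $F_t$ on $X_t$ with at most $s$ rows. The nodes containing any given variable must form a connected subtree.

### B. Dynamic programming solution

**Lemma 4.** For a stack tree of size $s$ with $T$ nodes, a minimizer of $\bigoplus_tF_t$ can be computed in $O(Ts^\omega)$ operations.

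*Proof.* Visit children before parents. At $t$, join $F_t$ with the children's messages and eliminate the variables of $X_t$ absent from the parent's set. At the root, eliminate all variables. By connectedness, the eliminated variables occur in no other remaining stack, so Lemma 3 applies. Messages have at most $s$ rows, so each joined stack has at most $4s$. Evaluate the policies from the root outward. ∎

We can also add a set $z$ of variables to every $X_t$ and retain it at the root. The sweep then ends with one stack on $z$, and we say that the tree has been *condensed onto $z$*. By Lemma 3, this stack can replace the tree in any hierarchy whose other terms share only $z$ with it. The policies extend a minimizer of the reduced problem to one of the original problem.

### C. Computational complexity

Using one node per bag would cost $O(Nw^\omega)$. A standard grouping saves a factor $w$. Call each inertia stack, joint stack and equality row an *item*.

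**Lemma 5.** In $O(Nw)$ operations one can distribute the items over a rooted tree with $O(N/w)$ nodes, with at most two children and $2w$ items per node. Node $t$ receives a set $\mathcal L_t$ of at most $7w$ links, including those its items involve. The nodes containing any given link are connected.

*Proof.* Root the decomposition. Attach each item as a new leaf to a bag containing its links, and give the leaf that bag. For two links, the lower of their two topmost bags serves. Duplicate bags so that every node has at most two children. Let $N'$ be the number of items, so that $w<N'\le2N$.

Call a node *heavy* if its subtree has more than $w$ items. Contract each maximal non-heavy subtree into its parent. A heavy node then holds at most $2w$ items, and at most $w$ if it has exactly one heavy child.

Fewer than $N'/w$ heavy nodes have no heavy child, since their subtrees are disjoint. Hence fewer than $N'/w$ have two. The remaining heavy nodes form at most $2N'/w$ maximal paths. Cut each path into consecutive segments, closing a segment as soon as it holds at least $w$ items, and contract the segments. This leaves at most $5N'/w$ nodes, each with at most $2w$ items.

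Let $\mathcal L_t$ contain the links of the items at $t$. For each surviving edge at $t$, add the intersection of its two original end bags. Then $|\mathcal L_t|\le4w+3w$.

The bags containing link $i$ contract to a connected set of nodes, and $i$ belongs to no $\mathcal L_t$ outside this set. If the set is a single node, that node holds the inertia stack of $i$. Otherwise each of its nodes has a surviving edge whose end bags both contain $i$. In either case, $i\in\mathcal L_t$ throughout the set.

The construction uses a constant number of traversals of $O(N)$ bags of size at most $w$. ∎

Take $X_t$ to be the acceleration coordinates of $\mathcal L_t$ and $F_t$ the union of the items at $t$. This is a stack tree of size $42w$, so Lemma 4 gives the following result.

**Theorem 2.** Given a tree decomposition with bag size $w$, problem (2) with equality constraints can be solved in $O((n+m)w^{\omega-1})$ operations, for any rank and any number of levels.

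## VI. Unilateral Constraints

We condense the mechanism onto the links that carry inequalities, and then resolve a constant fraction of the inequalities in each round. A resolved inequality may be violated at the optimum, so it cannot always be discarded. Compression stores all such rows in constant space, whatever their levels.

### A. Hierarchies in fixed dimension

**Lemma 6.** Fix $d$. A hierarchy on $\mathbb R^d$ consisting of a stack $F$ with $d$ independent rows and $\mu$ one-sided rows can be minimized in $O(\mu+1)$ operations, for any number of levels.

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Delete the one-sided rows with $\alpha_j=0$, which are constant. By Lemma 1 there is a unique minimizer $z^*$.

*Locating $z^*$ relative to a hyperplane $h$.* Restrict the hierarchy to $h$. Its stack retains full column rank. After compressing it, the induction hypothesis gives the minimizer $z_h$ on $h$ in $O(\mu+1)$ operations.

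Call a one-sided row *violated* or *tight* if its residual at $z_h$ is positive or zero, respectively. Let $F^+$ consist of $F$ and the violated rows. For a level $\ell$, consider this system in $v\in\mathbb R^d$:

$$\begin{aligned}
\alpha^Tv&=0&&\text{for each row }\alpha^T\text{ of }F^+\text{ of level}<\ell,\\
\alpha_j^Tv&\le0&&\text{for each tight row of level}<\ell,\\
\nabla\Phi_\ell(z_h)^Tv&\le-1.
\end{aligned}\tag{7}$$

The gradient exists because $e\mapsto e_+^2$ is continuously differentiable.

Suppose $v$ solves (7). A small positive step along $v$ preserves the costs of all levels below $\ell$ and decreases $\Phi_\ell$. The points strictly better than $z_h$ thus form a nonempty set containing $z^*$. This set is convex by Lemma 1(b) and misses $h$. Hence $z^*$ lies strictly on the side of $h$ toward which $v$ points.

Conversely, suppose $z^*\ne z_h$, and let $\ell$ be the first level at which their costs differ. Both points lie in $\Omega_{\ell-1}$, so Lemma 1(a) shows that $v=z^*-z_h$ satisfies the first two lines of (7). Convexity gives

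$$\nabla\Phi_\ell(z_h)^Tv\le\Phi_\ell(z^*)-\Phi_\ell(z_h)<0,$$

and a positive multiple of $v$ solves (7). Therefore $z^*=z_h$ if (7) is infeasible at every level.

At most $d$ levels need testing. The gradient $\nabla\Phi_\ell(z_h)$ is a combination of the level-$\ell$ rows of $F^+$. If these lie in the span of the rows of $F^+$ of smaller level, the first and third lines of (7) contradict each other. The span grows at no more than $d$ levels. We find them in $d$ passes, each choosing a row of smallest level outside the span of those already chosen. By (F2), all tests together cost $O(\mu+1)$. This provides the oracle required by (F3).

*Pruning.* Apply (F3) to the hyperplanes $\alpha_j^Tz=\beta_j$. If $z^*$ is found to lie on some hyperplane, minimizing over that hyperplane finishes the computation. Otherwise we learn the strict sign at $z^*$ of at least $\gamma_d\mu$ residuals. Delete the rows with negative residual, and turn those with positive residual into stack rows of the same weight and level.

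The new cost agrees with the old one near $z^*$. By Lemma 1(b), $z^*$ still minimizes it, and by Lemma 1(a) it is the only minimizer. Absorb the new stack rows one at a time by compression. This preserves $z^*$ by Lemma 2 and again leaves $d$ independent rows.

A round costs $O(\mu)$ and leaves at most $(1-\gamma_d)\mu$ one-sided rows, so the costs sum geometrically. When none remain, Lemma 2 gives $z^*=Zb$. ∎

### B. Computational complexity

**Theorem 3 (main result).** Fix $u\ge0$. Consider a mechanism with $n$ links and $m$ scalar equality or inequality constraints, each involving at most two links. Suppose that a tree decomposition with bag size $w$ is given, and that the inequalities together involve at most $u$ links. Then the unique solution of (2) can be computed deterministically in

$$O\big((n+m)\,w^{\omega-1}\big)$$

operations. No rank or feasibility condition is required, and the implied constant does not depend on the number of levels or on the numerical data.

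*Proof.* Let $z$ collect the $d\le6u$ acceleration coordinates of the links involved in inequalities. Build the stack tree of Section V, remove the inertia stacks of these links, and condense the tree onto $z$. Its size is at most $42w+6u$, so this costs $O(Nw^{\omega-1})$.

Add the removed inertia stacks to the result and compress. They have full column rank in $z$, so we obtain $d$ independent rows. Lemma 6 minimizes this stack together with the inequalities in $O(m+1)$ operations. The stored policies recover $a$, and (1) gives $\ddot q$. ∎

## VII. Constraint Forces and the OSIM

In this section all constraints are equalities. Let $K$ collect the rows $\kappa_j^T$ of levels $1,\dots,p$, let $(K_s,k_s,W_s)$ describe the soft rows, and let $A_0$ collect the joint rows. The force balance is

$$Ha-f+K_s^TW_s(K_sa-k_s)+K^T\lambda+A_0^T\nu=0.\tag{8}$$

Call $\lambda$ *admissible* if (8) holds for some $\nu$ at the solution $a^*$ of (2). Admissible forces exist, because $a^*$ minimizes the last cost over the affine set $\Omega_p=\{a:A_0a=A_0a^*,\ Ka=Ka^*\}$.

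Let $\mathcal J$ be the linear part of the map $\ddot q\mapsto a$. The spanning tree's inertia matrix is $M=\mathcal J^TH\mathcal J$, the constraint Jacobian is $J=K\mathcal J$, and the Delassus matrix is $\Delta=JM^{-1}J^T$. Its Moore–Penrose inverse $\Delta^+$ equals the operational space inertia matrix (OSIM) when $J$ has full row rank, and remains defined otherwise.

**Theorem 4.** For equality constraints and a given decomposition with bag size $w$:

(a) The admissible $\lambda$ of least Euclidean norm can be computed in $O(Nw^{\omega-1})$ operations.

(b) For any vector $\eta$, the product $\Delta^+\eta$ can be computed within the same bound.

(c) For bounded $w$, the matrix $\Delta^+$ can be formed in $O(n+m^2)$ operations.

*Proof.* The left side of (8) is a sum of one term per item, involving only that item's links and multipliers. In the tree of Lemma 5, let $g_{t,i}$ be the contribution of the items at $t$ to link $i$. For $i\in\mathcal L_t$, impose

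$$\varphi_{t,i}=g_{t,i}+\sum_{c\text{ child of }t,\ i\in\mathcal L_c}\varphi_{c,i}.\tag{9}$$

Here $\varphi_{t,i}\in\mathbb R^6$ is a new variable, except that it is zero at the topmost node containing $i$. Summing (9) over the nodes containing $i$ gives the balance of link $i$. Conversely, partial sums of a solution of (8) solve (9).

Each node has $O(w)$ equations and variables. Each multiplier occurs at one node, and each $\varphi_{t,i}$ at two adjacent nodes. Thus the problems below are stack trees of size $O(w)$.

(a) Fix $a=a^*$. Place (9) at level 0 and the rows $\lambda_j$, with unit weights, at level 1. Apply Lemma 4.

(b) Remove the soft rows and set $f$, $a_0$ and all $a_{b,i}$ to zero. With unit weights, place the joint rows and (9) at level 0, the rows $Ka+\eta$ at level 1, and the rows $\lambda$ at level 2.

Since $\ker A_0=\operatorname{range}\mathcal J$, level 0 can be satisfied for given $(a,\lambda)$ exactly when $a=\mathcal J\ddot q$ and $M\ddot q+J^T\lambda=0$. Thus $\lambda$ is free and $Ka=-\Delta\lambda$. Levels 1 and 2 select the least-norm minimizer of $\|\eta-\Delta\lambda\|$, which is $\Delta^+\eta$.

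(c) In the stack tree of (b), mark the root, the nodes holding constraints, and the lowest common ancestors of these nodes. For $m\ge1$ there are $O(m)$ marked nodes and $O(m)$ components of unmarked nodes. Each component has a marked parent $t$ and at most one marked child $t'$, since two would have an unmarked lowest common ancestor.

A component shares only variables of $X_t\cup X_{t'}$ with the rest of the tree, where $X_{t'}$ is empty if $t'$ does not exist. Condense it onto this set and replace it by one node. This costs $O(N)$ in total and does not depend on $\eta$. The resulting stack tree has bounded size and $O(m)$ nodes, and it retains every $\lambda_j$. Solving it for each coordinate vector $\eta$ gives all columns of $\Delta^+$ in $O(m^2)$ operations. ∎

## VIII. Parallel Evaluation and Updates

**Theorem 5.** Suppose that all constraints are equalities and a decomposition with bounded $w$ is given. After preprocessing that depends only on the topology, (2) can be solved in $O(\log N)$ parallel steps with $O(N)$ operations in total. Afterwards, changing one constraint's coefficients, target, weight or level on the same links costs $O(\log N)$ operations, as does reading any link's updated acceleration.

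*Proof.* We rebalance the stack tree of Section V, whose degree is at most three. A *piece* is a connected set of nodes, and its *boundary edges* join it to the other nodes. Starting with the whole tree, remove a node from each piece and recurse on the components:

- If the piece has at most two boundary edges, remove a centroid. Each component has at most half the nodes and at most three boundary edges.
- If it has three, remove the median of their three endpoints in the piece. Each component has at most two boundary edges.

Make the removed node the parent of the nodes removed from its components. The new tree has depth $O(\log N)$ and at most three children per node. Each node keeps its stack and variables, and gains the variables shared across its piece's boundary edges. The size grows by a factor of at most four.

To check connectedness, let $Y$ be the original node set of a variable, and $t_0$ the first node removed from $Y$. The piece of $t_0$ contains $Y$. Any other node now holding the variable has a piece that meets $Y$ without containing it, so that node descends from $t_0$. The piece of each intermediate node also meets $Y$ and omits $t_0$. As $Y$ is connected, it contains both ends of a boundary edge of that piece. The intermediate node therefore holds the variable too.

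Apply Lemma 4, processing nodes of equal depth simultaneously. Changing one stack affects only the messages and policies on its path to the root. Reading an acceleration requires only the policies along one path from the root. ∎

A declared constraint can be switched off by setting its row to zero, so Theorem 5 also covers making and breaking bilateral contacts.

## IX. Discussion and Limitations

*Scope of the gain.* For equality constraints with a bounded number of levels, Theorem 2 matches what follows from [10]. Its gain is the removal of the factor $p$. Theorem 3 retains that gain in the presence of inequalities.

*Arithmetic.* The algorithms use exact rank and sign decisions. We prove no bounds on rounding error or bit length, and report no timings.

*Inequalities.* The number of inequalities is unrestricted, but the number $u$ of links they involve is fixed. The constants inherited from [18] grow doubly exponentially with the dimension, so this part of Theorem 3 is a complexity result and is not proposed as a practical contact solver. Friction is not covered.

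## X. Conclusions and Future Work

### A. Conclusions

A prioritized least-squares cost in $d$ variables can be replaced by at most $d$ weighted rows without changing the minimizers of any larger hierarchy. This extends the $O(n+m)$ bound of [1] to redundant and conflicting constraints with any number of priority levels, to closed loops of bounded treewidth, and to inequalities on a fixed number of links.

### B. Future work

The main open question is whether linear complexity is possible with inequalities on every link. A floating-point analysis of Algorithm 1 and a comparison with the proximal solvers [5]–[7] also remain to be done.

## References

[1] A. S. Sathya, H. Bruyninckx, W. Decré, G. Pipeleers, "Efficient constrained dynamics algorithms based on an equivalent LQR formulation using Gauss' principle of least constraint," arXiv:2310.00688, 2023.

[2] A. F. Vereshchagin, "Modeling and control of motion of manipulational robots," *Soviet J. Comput. Syst. Sci.*, 1989.

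[3] R. Featherstone, *Rigid Body Dynamics Algorithms*, Springer, 2008.

[4] F. Laine, C. Tomlin, "Efficient computation of feedback control for equality-constrained LQR," *ICRA*, 2019.

[5] A. S. Sathya, J. Carpentier, "Constrained articulated body dynamics algorithms," hal-04443056, 2024.

[6] A. S. Sathya, J. Carpentier, "Constrained articulated body algorithms for closed-loop mechanisms," hal-04895583, 2025.

[7] A. S. Sathya, J. Carpentier, "Accelerating the loop-constrained articulated body algorithm with local constraint embedding," arXiv:2612.40245.

[8] A. S. Sathya, W. Decré, J. Swevers, "PV-OSIMr: A lowest order complexity algorithm for computing the Delassus matrix," arXiv:2310.03676, 2023.

[9] F. V. Fomin, D. Lokshtanov, M. Pilipczuk, S. Saurabh, M. Wrochna, "Fully polynomial-time parameterized computations for graphs and matrices of low treewidth," arXiv:1511.01379, 2015.

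[10] E. Solomonik, "Sparse LDL, LU, and inverse butterfly factorization via tree decomposition," arXiv:2504.20305, 2025.

[11] O. Kanoun, F. Lamiraux, P.-B. Wieber, "Kinematic control of redundant manipulators: Generalizing the task-priority framework to inequality task," *IEEE Trans. Robot.*, 2011.

[12] A. Escande, N. Mansard, P.-B. Wieber, "Hierarchical quadratic programming: Fast online humanoid-robot motion generation," *Int. J. Robot. Res.*, 2014.

[13] D. Dimitrov, A. Sherikov, P.-B. Wieber, "Efficient resolution of potentially conflicting linear constraints in robotics," preprint, 2015.

[14] S. A. Vavasis, Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Math. Program.*, 1996.

[15] F. Romano, A. Del Prete, N. Mansard, F. Nori, "Prioritized optimal control: A hierarchical differential dynamic programming approach," *ICRA*, 2015.

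[16] K. Pfeiffer, A. Kheddar, "Efficient lexicographic optimization for prioritized robot control and planning," arXiv:2403.09160, 2024.

[17] J. W. H. Liu, "On general row merging schemes for sparse Givens transformations," *SIAM J. Sci. Stat. Comput.*, 1986.

[18] N. Megiddo, "Linear programming in linear time when the dimension is fixed," *J. ACM*, 1984.

[19] E. Zemel, "An O(n) algorithm for the linear multiple choice knapsack problem and related problems," *Inf. Process. Lett.*, 1984.

[20] R. Featherstone, "A divide-and-conquer articulated-body algorithm for parallel O(log(n)) calculation of rigid-body dynamics," Parts 1 and 2, *Int. J. Robot. Res.*, 1999.

[21] H. L. Bodlaender, T. Hagerup, "Parallel algorithms with optimal speedup for bounded treewidth," *SIAM J. Comput.*, 1998.

[22] J. R. Bunch, J. E. Hopcroft, "Triangular factorization and inversion by fast matrix multiplication," *Math. Comp.*, 1974.

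[23] C.-P. Jeannerod, C. Pernet, A. Storjohann, "Rank-profile revealing Gaussian elimination and the CUP matrix decomposition," *J. Symbolic Comput.*, 2013.
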